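# The Price of Block Separation in Partially Linear Bayesian Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a forward map $F(m,s)=G(m)s$ is linear in a source $s$ and nonlinear in a medium $m$, reducing the two blocks separately gives a model that is affine in the source. It also excludes every direction that mixes them. We determine what this exclusion can cost under independent Gaussian priors, for any square-integrable $G$ and in any dimension. For a centered source, every joint subspace can be rounded to a block subspace of the same rank while at most doubling both the forward error and the expected posterior Kullback–Leibler (KL) divergence. The factor $2$ is optimal for both. One additional direction lowers the optimal forward factor to $e/(e-1)\approx1.582$, and $o(r)$ additional directions at rank $r$ cannot lower it further. If the source mean lies $\kappa$ prior standard deviations from zero, the equal-rank forward factor is asymptotic to $3\kappa^2$, and the posterior factor has the same order. For Gaussian-mixture sources no uniform factor exists.

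## 1. Introduction

Zhang, Luo, O'Leary-Roseberry, Villa, and Ghattas [1] build surrogates for partially linear maps from separate medium and source subspaces. On quadratic benchmarks they find that a blockwise likelihood-informed basis is about as accurate as a joint one of the same total rank. This suggests a question about the subspaces themselves: *how much worse can the best block subspace be than the best of all subspaces?*

Mixing can help. For $F=ms$ with independent standard normal inputs, either coordinate alone explains none of the variance, while $m+s$ explains half. For the affine map $m+s$, one mixed direction is exact, so the ratio of errors is infinite. Any finite bound must therefore use the homogeneity of $G(m)s$ in the source.

**Main contributions.** We prove four results.

(i) For centered sources, the price of separation at equal rank is exactly $2$, in forward error and in expected posterior KL divergence.

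(ii) With one additional direction, the forward price is exactly $e/(e-1)$.

(iii) For a source mean of whitened norm $\kappa$, both equal-rank prices have order $1+\kappa^2$. The forward price has leading constant $3$.

(iv) For centered two-component Gaussian mixtures, the equal-rank forward price is unbounded.

The upper bounds come from explicit roundings that never evaluate $G$.

**Related work.** Three lines of research bear on the question.

First, gradient-based methods select subspaces by minimizing an upper bound on the error [2, 3, 4]. For a centered source, the prior-averaged Gauss–Newton matrix is block diagonal, because its off-diagonal block is linear in $s$. The upper bound therefore has a block minimizer. The example $ms$ shows that the true error need not.

Second, groupwise sufficient dimension reduction [5, 6] seeks direct sums of subspaces that lose no information. The direct sum envelope of [6] replaces a joint subspace by the sum of its block projections, which may double the rank. Pasco and Nouy [7] prove near-optimality within a class of grouped feature maps. Wong and Klute [8] bound from below the cost of a Kronecker restriction in principal component analysis. We know of no earlier guarantee against the best joint ridge subspace that does not double the rank.

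Third, Gaussian Brascamp–Lieb inequalities for entropy and variance [9, Theorems 3 and 5] control the error on the intersection of two subspaces, with a constant that diverges as the angle between them closes. Theorem 3.2 controls a subspace halfway between them, with no loss of rank and no dependence on the angles. Its proof combines the Efron–Stein inequality [10] with the Gaussian splitting familiar from Wyner's common information [11].

Finally, the proof of (ii) borrows randomized rounding, where the factor $1-1/e$ is classical [12]. It also uses a rescaling of odds from the theory of the collision channel [13].

## 2. Joint and Blockwise Reduction

### 2.1. Whitened model

We whiten the noise and each prior block, which preserves partial linearity and block structure.

**Assumption 2.1 (Gaussian model).** The data are $y=F(\theta)+\epsilon$, where

$$\theta=(m,z)\sim\mathcal N(0,I_{d_m+d_s}),\qquad F(\theta)=G(m)(\bar s+z),\qquad \mathbb E\|G(m)\|_{\rm F}^2<\infty,$$

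and $\epsilon\sim\mathcal N(0,I)$ is independent of $\theta$.

Put $\kappa=\|\bar s\|$. In physical coordinates, $\kappa^2=\bar s^TC_s^{-1}\bar s$, with $C_s$ the source covariance. A *block subspace* has the form $W_m\oplus W_s$, with $W_m\subset\mathbb R^{d_m}$ and $W_s\subset\mathbb R^{d_s}$.

### 2.2. Forward and posterior errors

For a subspace $V$ with orthogonal projector $\Pi_V$ and a square-integrable map $f$, define

$$\mathcal E(V;f)=\mathbb E\big\|f(\theta)-\mathbb E[f(\theta)\mid\Pi_V\theta]\big\|^2,\qquad \mathcal K(V;f)=I\big(f(\theta)+\epsilon;\theta\mid\Pi_V\theta\big).$$

We omit $f$ when $f=F$. Then $\mathcal E(V)$ is the least error of any ridge surrogate on $V$. By [4, Propositions 1 and 3], the conditional mutual information $\mathcal K(V)$ is the least value of $\mathbb E_yD_{\rm KL}(\pi^y_{\rm post}\|\tilde\pi^y)$ over posteriors $\tilde\pi^y$ with the same prior and a likelihood depending on $\theta$ only through $\Pi_V\theta$.

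On a block subspace, the best ridge surrogate is $\mathbb E[G(m)\mid\Pi_{W_m}m]\,(\bar s+\Pi_{W_s}z)$ [1, §3.2–3.3]. Our forward bounds therefore compare the affine-in-source class of [1] with all ridge surrogates.

## 3. Separation Theory

### 3.1. Mixing weights

Let the orthonormal columns of $\binom{\Phi_m}{\Phi_s}$ span a subspace $V$ of dimension $r$. Diagonalizing $\Phi_s^T\Phi_s=I-\Phi_m^T\Phi_m$ gives the cosine–sine decomposition [14]: an orthonormal basis of $V$ of the form

$$v_i=\big(\sqrt{1-t_i}\,\varphi_i,\ \sqrt{t_i}\,\psi_i\big),\qquad t_i\in[0,1],$$

where $(\varphi_i)$ and $(\psi_i)$ are each orthonormal. If $t_i\in\{0,1\}$, we take the undetermined vector to be an appended Gaussian coordinate on which nothing depends. Neither rounding below selects such a vector.

**Definition 3.1 (Nearest block subspace).** The subspace $V^\flat$ is spanned by the vectors $(\varphi_i,0)$ with $t_i\le1/2$ and the vectors $(0,\psi_i)$ with $t_i>1/2$. Its dimension is $r$.

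### 3.2. Equal rank

Let $R(m,z)=(m,-z)$.

**Theorem 3.2 (Reflection inequality).** For every square-integrable $f$ and every $V$,

$$\mathcal E(V^\flat;f)\le\mathcal E(V;f)+\mathcal E(V;f\circ R),\qquad \mathcal K(V^\flat;f)\le\mathcal K(V;f)+\mathcal K(V;f\circ R).$$

In particular, if $\kappa=0$, then

$$\mathcal E(V^\flat)\le2\,\mathcal E(V),\qquad \mathcal K(V^\flat)\le2\,\mathcal K(V).$$

The proof is in Appendix B. One subspace $V^\flat$ serves for both errors, every $G$, and every noise level.

### 3.3. One additional direction

The example $ms$ is repaired by a second direction, so one might expect a few spare directions to remove the price. They lower it to another universal constant.

**Theorem 3.3 (Rounding with one spare direction).** For every $V$ of dimension $r$ there is a random block subspace $W$, whose law does not depend on $G$, such that $\dim W\le r+1$ always and, whenever $\kappa=0$,

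$$\mathbb E_W\,\mathcal E(W)\le\frac e{e-1}\,\mathcal E(V).$$

Section 4 constructs $W$, and Appendix E proves the bound. For each $G$, at least one realization of $W$ satisfies it.

### 3.4. Nonzero source mean

A source mean destroys the symmetry $F\circ R=-F$. However, the offset $G(m)\bar s$ is a source derivative of $F$, and this suffices to control it.

**Theorem 3.4 (Dependence on the mean).** For every $\kappa\ge0$ and every $V$,

$$\mathcal E(V^\flat)\le(\sqrt2+\sqrt3\,\kappa)^2\,\mathcal E(V),\qquad \mathcal K(V^\flat)\le(15+32\kappa^2)\,\mathcal K(V).$$

The proof is in Appendix F.

## 4. Randomized Construction of the Block Subspace

Keeping $\varphi_i$ with probability $1-t_i$ and $\psi_i$ with probability $t_i$, all independently, gives rank $r$ only on average. The following scheme bounds the rank deterministically.

1. Label each index $i$ independently as *medium*, *source*, or *free*, with probabilities $(1-t_i)^2$, $t_i^2$, and $2t_i(1-t_i)$.
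2. Put the medium indices in a set $M$ and the source indices in a set $S$.
3. If there are $D\ge1$ free indices, let $n=\lfloor(D-1)/2\rfloor$. Uniformly at random, put $n$ of them in neither set and $n+1$ in both. If $D$ is even, put the remaining one in $M$ only.
4. Return $W=\operatorname{span}\{\varphi_i:i\in M\}\oplus\operatorname{span}\{\psi_i:i\in S\}$.

The free indices contribute $D+1$ directions if $D\geq1$, so $\dim W\le r+1$. Define the nondecreasing function

$$L(\lambda)=(\lambda-1)_+\,(1+\lambda/2).$$

**Proposition 4.1 (Retention probability).** For every index $j$ and every index set $A$, which may contain $j$,

$$\mathbb P(A\subset M,\ j\in S)\ge t_j\prod_{i\in A}(1-t_i)\,\Big(1-L\Big(\sum_{i\in A}t_i\Big)\Big).$$

The proof is in Appendix D. When $\sum_{i\in A}t_i\le1$, the rank constraint thus loses nothing against independent selection.

## 5. Analytic Benchmarks

The examples in this section show that the constants are sharp and that Gaussianity cannot simply be dropped. They are verified in Appendix G. We write $H_k$ for the orthonormal Hermite polynomials.

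### 5.1. Quadratic benchmark: sharpness at equal rank

**Proposition 5.1.** Let $d_m=d_s=1$, $\bar s=\kappa$, and

$$G(m)=\kappa+m+\gamma H_2(m),\qquad \gamma=\frac{2\sqrt2\,\kappa}{5+6\kappa^2}.$$

For $V=\operatorname{span}\{(1,1)\}$ and every block subspace $W$ with $\dim W\le1$,

$$\frac{\mathcal E(W)}{\mathcal E(V)}\ge3\kappa^2+\frac{10+7\kappa^2}{5+4\kappa^2}.$$

For the map $\varepsilon F$, the limit of $\mathcal K(W)/\mathcal K(V)$ as $\varepsilon\downarrow0$ obeys the same bound.

### 5.2. Product benchmark: sharpness with spare directions

**Proposition 5.2.** Let $d_m=d_s=r\ge2$, $\bar s=0$, and $F=\sum_jz_j\prod_{i\ne j}m_i$. There is a subspace $V$ of dimension $r$ such that every block subspace $W$ with $\dim W\le r+k$ satisfies

$$\mathcal E(W)\ge\frac e{e-1}\Big(1-\frac{k+1+\sqrt{2r}}r\Big)\mathcal E(V).$$

Table 1 collects the resulting bounds.

**Table 1.** The least $C$ such that, in all dimensions and for all $G$, every $V$ is matched within a factor $C$ by a block subspace of dimension at most $\dim V+k$.

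| Setting | Forward error | Expected posterior KL |
|---|---|---|
| $\kappa=0$, $k=0$ | $C=2$ | $C=2$ |
| $\kappa=0$, any fixed $k\ge1$ | $C=e/(e-1)$ | $C\le2$ |
| any $\kappa$, $k=0$ | $3\kappa^2+\frac74\le C\le(\sqrt2+\sqrt3\kappa)^2$ | $3\kappa^2+\frac74\le C\le15+32\kappa^2$ |

### 5.3. Gaussian-mixture source: no uniform factor

**Proposition 5.3.** Let $F=ms$, with independent $m\sim\mathcal N(0,1)$ and $s\sim\frac12\mathcal N(\delta,1)+\frac12\mathcal N(-\delta,1)$. Retaining $m$ or $s$ gives forward error $1+\delta^2$. Retaining $s+\sqrt\delta\,m$ gives error $o(\delta^2)$ as $\delta\to\infty$.

## 6. Conclusion

Under independent Gaussian priors with a centered source, separating the medium from the source costs at most a factor of two in forward and posterior error. This is the setting of the coseismic study in [1]. One more direction reduces the forward factor to $e/(e-1)$. Mixed directions can give a much larger gain when the source mean is many standard deviations from zero, or when the source prior is multimodal.

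These results compare optimal profiles on subspaces. They do not assert that the spectral bases of [1] are near-optimal, and they exclude training error. We have not determined the exact posterior factor with spare directions, or its leading constant as $\kappa\to\infty$.

## Appendix A. Auxiliary conditioning inequalities

For a square-integrable vector $X$ and a $\sigma$-algebra $\mathcal G$, with $\epsilon$ independent of both, put

$$\Delta^{\mathcal E}(X\mid\mathcal G)=\mathbb E\|X-\mathbb E[X\mid\mathcal G]\|^2,\qquad \Delta^{\mathcal K}(X\mid\mathcal G)=h(X+\epsilon\mid\mathcal G)-h(\epsilon),$$

where $h$ is differential entropy. The symbol $\Delta$ denotes either one. Both are even in $X$ and decrease as $\mathcal G$ grows.

For $0\preceq\Sigma\preceq I$, let $\Delta_\Sigma(f)=\Delta(f(\eta+\xi)\mid\eta)$, with independent $\eta\sim\mathcal N(0,I-\Sigma)$ and $\xi\sim\mathcal N(0,\Sigma)$. If $(\theta,U)$ is jointly Gaussian and $\operatorname{Cov}(\theta\mid U)=\Sigma$, then $\Delta(f(\theta)\mid U)=\Delta_\Sigma(f)$. The errors of Section 2.2 are $\Delta_{I-\Pi_V}(f)$.

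**Lemma A.1.**

(a) If $\Sigma_1,\Sigma_2\succeq0$ and $\Sigma_1+\Sigma_2\preceq I$, then $\Delta_{\Sigma_1}\le\Delta_{\Sigma_1+\Sigma_2}\le\Delta_{\Sigma_1}+\Delta_{\Sigma_2}$.

(b) $\Delta^{\mathcal K}((X-X')/\sqrt2\mid\mathcal G)\le\Delta^{\mathcal K}(X\mid\mathcal G)+\Delta^{\mathcal K}(X'\mid\mathcal G)$.

(c) For $a>0$, $\Delta^{\mathcal K}(aX\mid\mathcal G)$ is nondecreasing in $a$. Its quotient by $a^2$ is nonincreasing and tends to $\frac12\Delta^{\mathcal E}(X\mid\mathcal G)$ as $a\downarrow0$.

*Proof.* (a) Write $\theta=\eta+\xi_1+\xi_2$ with independent Gaussian summands and $\operatorname{Cov}\xi_i=\Sigma_i$. Conditioning on $\xi_2$ gives the first inequality. For $\Delta^{\mathcal E}$, the second is the Efron–Stein inequality in $(\xi_1,\xi_2)$, conditionally on $\eta$. For $\Delta^{\mathcal K}$, let $Y=f(\theta)+\epsilon$. The chain rule and independence give

$$I(Y;\xi_1,\xi_2\mid\eta)=I(Y;\xi_1\mid\eta)+I(Y;\xi_2\mid\eta,\xi_1)\le I(Y;\xi_1\mid\eta,\xi_2)+I(Y;\xi_2\mid\eta,\xi_1).$$

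(b) Let $Y=X+\epsilon$ and $Y'=X'+\epsilon'$, with independent noises. The noise in $(Y-Y')/\sqrt2$ is standard. By data processing, the left side is at most $h(Y,Y'\mid\mathcal G)-2h(\epsilon)$. Subadditivity of entropy finishes the proof.

(c) By [15, §II], if $\mathbb E\|X\|^2<\infty$, then $\gamma\mapsto I(X;\sqrt\gamma X+\epsilon)$ is nondecreasing and concave, vanishes at zero, and has slope $\frac12\operatorname{tr}\operatorname{Cov}X$ there. Apply this conditionally on $\mathcal G$ and use monotone convergence. ∎

## Appendix B. Proof of the reflection inequality

*Proof of Theorem 3.2.* Let $n_i=(-\sqrt{t_i}\,\varphi_i,\sqrt{1-t_i}\,\psi_i)$. Let $\Pi_0$ project onto the orthogonal complement of all the $(\varphi_i,0)$ and $(0,\psi_i)$. Then $I-\Pi_V=\Pi_0+\sum_in_in_i^T$. Put $c_i=\max(t_i,1-t_i)\ge1/2$ and

$$\Sigma=\frac12\Pi_0+\sum_i\frac{n_in_i^T}{2c_i}\preceq I-\Pi_V.$$

Adding the reflected matrix cancels the cross terms:

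$$\Sigma+R\Sigma R=\Pi_0+\sum_i\operatorname{diag}\Big(\frac{t_i}{c_i}\varphi_i\varphi_i^T,\ \frac{1-t_i}{c_i}\psi_i\psi_i^T\Big).$$

Every coefficient is at most one, and it equals one on each direction that $V^\flat$ discards. Hence $I-\Pi_{V^\flat}\preceq\Sigma+R\Sigma R\preceq I$. Lemma A.1(a) gives

$$\Delta_{I-\Pi_{V^\flat}}(f)\le\Delta_\Sigma(f)+\Delta_{R\Sigma R}(f)=\Delta_\Sigma(f)+\Delta_\Sigma(f\circ R)\le\Delta_{I-\Pi_V}(f)+\Delta_{I-\Pi_V}(f\circ R).$$

If $\kappa=0$, then $F\circ R=-F$, so the last two terms are equal. ∎

## Appendix C. Hermite decomposition of the forward error

Let $\mu_i=\varphi_i^Tm$, $\alpha_i=\psi_i^Tz$, and $u_i=v_i^T\theta$. The map $\hat F=\mathbb E[F\mid\mu,\alpha]$ is affine in $\alpha$. It therefore has an orthogonal expansion

$$\hat F=\sum_{\beta\in\mathbb N_0^r}F_\beta,\qquad F_\beta=a_\beta H_\beta(\mu)+\sum_{j:\beta_j\ge1}b_{\beta j}\,H_{\beta-\mathbf 1_j}(\mu)\,\alpha_j,$$

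where $\mathbf 1_j$ is the $j$th unit multi-index. The $a_\beta$ are Hermite coefficients of $G(m)\bar s$.

Associate with $\beta$ a list of independent Bernoulli *trials*, containing $\beta_i$ trials of success probability $t_i$ for each $i$. Let $P_0$ and $P_1$ be the probabilities of no success and of exactly one. Then

$$P_1=\sum_j\beta_jp_j,\qquad p_j=t_j\prod_i(1-t_i)^{(\beta-\mathbf 1_j)_i}.$$

The addition formula

$$H_k(u_i)=\sum_{l=0}^k\Big[\binom kl t_i^l(1-t_i)^{k-l}\Big]^{1/2}H_{k-l}(\mu_i)H_l(\alpha_i)$$

shows that $\mathbb E[F_\beta\mid u]=\big(\sqrt{P_0}\,a_\beta+\sum_j\sqrt{\beta_jp_j}\,b_{\beta j}\big)H_\beta(u)$. Consequently,

$$\mathcal E(V;F_\beta)=\|a_\beta\|^2+\sum_j\|b_{\beta j}\|^2-\Big\|\sqrt{P_0}\,a_\beta+\sum_j\sqrt{\beta_jp_j}\,b_{\beta j}\Big\|^2.\tag{C.1}$$

Conditioning on a subset of the coordinates $\mu_i,\alpha_i$ keeps each Hermite term whose variables are all retained and annihilates the others. For such a coordinate subspace $U$, and also for $U=V$, orthogonality gives

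$$\mathcal E(U)=\mathcal E_0+\sum_\beta\mathcal E(U;F_\beta),\qquad\mathcal E_0=\mathbb E\|F-\hat F\|^2.\tag{C.2}$$

## Appendix D. Proof of the retention bound

*Proof of Proposition 4.1.* Let $A'=A\setminus\{j\}$, and condition on the number $\ell$ of free indices outside $A\cup\{j\}$. The event requires every index of $A'$ to be medium or free. If $b$ of them are free, these must avoid the $n$ indices placed in neither set. In addition, either $j\notin A$ and $j$ is a source index, or $j$ is free and placed in both sets.

In either case, the $n$ omitted indices form a uniform subset of the $\ell+b$ free indices other than $j$. The probability of avoiding them is $2^{-b}\chi$, where

$$\chi=\prod_{i=0}^{b-1}\Big(1+\frac{\delta-i}{\ell+b-i}\Big)_+,\qquad\delta=\ell+b-2n.$$

- If $j$ is a source index, then $\delta\in\{1,2\}$ for $b\ge1$. Put $w_0(b)=\chi$.
- If $j$ is free, then $\delta=(\ell+b)\bmod2$, and $j$ is placed in both sets with probability $(n+1)/(\ell+b+1)$. Put $w_1(b)=\big(1+\frac{1-\delta}{\ell+b+1}\big)\chi$. The prefactor is twice that probability.

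Let $B$ be a sum of independent Bernoulli$(t_i)$ variables over $i\in A'$, and let $\lambda=\mathbb EB$. Factoring $1-t_i$ out of the medium and free label probabilities gives

$$\mathbb P(A\subset M,\,j\in S\mid\ell)=t_j\prod_{i\in A'}(1-t_i)\,\Big[(1-t_j)\,\mathbb Ew_1(B)+\mathbb 1_{\{j\notin A\}}\,t_j\,\mathbb Ew_0(B)\Big].$$

It suffices to show that both expectations are at least $1-L(\lambda)$. We use $\mathbb EB^2\le\lambda+\lambda^2$ and the product bounds

$$\chi\ge1-\frac{b(b-1)}{2(\ell+1)},\qquad \chi\ge1-\frac{(b-1)(b-2)}{2(\ell+1)}\quad\text{if }\delta\ge1,\ b\ge1.\tag{D.1}$$

*Case 1: $w_1$ with $\ell$ even.* Here $w_1(0)=w_1(1)=1+1/(\ell+1)$. Together with the first bound in (D.1) for $b\ge2$, this gives

$$w_1(b)\ge1+\frac{1-b^2/2}{\ell+1}\qquad(b\ge0).$$

The claim follows from $\mathbb E(1-B^2/2)\ge(1-\lambda)(1+\lambda/2)$.

*Case 2: $w_0$, or $w_1$ with $\ell$ odd.* Writing $w$ for either function, we check that

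$$w(b)\ge1+\frac{b(2-b)}{\ell+2}.$$

We have $w(0)=1$ and $w(1)\ge1+1/(\ell+2)$. For $b\ge2$ and $\delta\ge1$, use the second bound in (D.1) and $2(\ell+1)\ge\ell+2$.

There remains $\delta=0$, with $\ell$ and $b\ge3$ both odd. For $b=3$, we have $\chi=1-3/(\ell+2)$. For $b\ge5$, the first bound in (D.1) suffices, because

$$\frac{b(b-1)}{2(\ell+1)}\le\frac{3b(b-1)}{4(\ell+2)}\le\frac{b(b-2)}{\ell+2}.$$

Thus $\mathbb Ew(B)\ge1-\lambda(\lambda-1)_+/2\ge1-L(\lambda)$. ∎

## Appendix E. Proof of the bound with one spare direction

**Lemma E.1 (A single-success inequality).** For $\tau\in[0,1]^N$, put

$$p_j=\tau_j\prod_{i\ne j}(1-\tau_i),\qquad\lambda_j=\sum_{i\ne j}\tau_i,\qquad q_j=p_j\,(1-L(\lambda_j))_+.$$

Then

$$\sum_j\frac{e\,p_j}{1+(e-1)q_j}\le1.$$

*Proof.* The case $N=1$ is immediate. By continuity, assume $N\ge2$ and $\tau\in(0,1)^N$. In the first two steps $\sum_j\tau_j=1$, so that $q_j=p_j$.

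*Step 1: the sum is one and some entry, say $\tau_1$, is at least $2/3$.* Let $\pi=\prod_{i\ne1}(1-\tau_i)\ge\tau_1$ and $w=\sqrt{p_1}=\sqrt{\tau_1\pi}\ge2/3$. Then

$$\sum_{j\ne1}p_j\le(1-\tau_1)(1-\pi)\le(1-w)^2.$$

The sum in the lemma is therefore at most

$$1-\frac{1-w^2}{1+(e-1)w^2}+e(1-w)^2.$$

This is at most one if $e(1-w)(1+(e-1)w^2)\le1+w$. The left side is decreasing in $w$, since $e-1<3$. At $w=2/3$ it is less than $1.6<5/3$.

*Step 2: the sum is one and all entries are at most $2/3$.* Let $P=\prod_i(1-\tau_i)\le1/e$. The vector $(2/3,1/3,0,\dots,0)$ majorizes $\tau$, so concavity of $\log(1-x)$ gives $P\ge2/9$. Hence $c=1-(e-1)P$ lies in $(0,2/3)$. Comparing power series termwise gives

$$\Lambda:=-\log(eP)=\sum_j\big(-\log(1-\tau_j)-\tau_j\big)\ge\sum_j\frac{\tau_j^2}{2(1-2\tau_j/3)}.$$

Since $p_j=P\tau_j/(1-\tau_j)$, the sum in the lemma equals

$$e^{-\Lambda}\sum_j\frac{\tau_j}{1-c\tau_j}=e^{-\Lambda}\Big(1+\sum_j\frac{c\tau_j^2}{1-c\tau_j}\Big)\le e^{-\Lambda}(1+2c\Lambda).$$

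Put $a=1-1/e$, so that $c=1-ae^{-\Lambda}$. The arithmetic–geometric mean inequality gives $e^{\Lambda/2}+2ae^{-\Lambda}\ge3(a/2)^{1/3}>2$. Thus $2c\le e^{\Lambda/2}$, and $1+2c\Lambda\le1+\Lambda e^{\Lambda/2}\le e^\Lambda$.

*Step 3: general $\tau$.* Let

$$\rho=\min_{\zeta>0}\ \zeta^{-1}\prod_i(1-\tau_i+\zeta\tau_i)\le1.$$

The minimum is attained because $N\ge2$. At the minimizer, stationarity says that the numbers $\tau_i^*=\zeta\tau_i/(1-\tau_i+\zeta\tau_i)$ sum to one. Their single-success probabilities are $p_j/\rho$. Steps 1 and 2 therefore give

$$\sum_j\frac{e\,p_j}{\rho+(e-1)p_j}\le1.$$

As $p_j-q_j\le p_jL(\lambda_j)$, it remains to prove $(e-1)p_jL(\lambda_j)\le1-\rho$. This is trivial if $\lambda_j\le1$.

Otherwise put $x=\lambda_j-1$ and $v=x+\tau_j=\sum_i\tau_i-1$. The choice $\zeta=1/(1+v)$ shows that $\rho\le(1+v)e^{-v}$. By Jensen's inequality,

$$1-\rho\ge e^{-v}v^2\int_0^1(1-y)e^{vy}\,dy\ge\frac{v^2}2e^{-2v/3}\ge2e^{-2/3}\,x\tau_je^{-2x/3}.$$

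On the other hand, $p_j\le\tau_je^{-1-x}$ and $L(\lambda_j)=x(3+x)/2\le\frac32xe^{x/3}$. Hence

$$(e-1)p_jL(\lambda_j)\le\tfrac32(1-1/e)\,x\tau_je^{-2x/3}.$$

The claim follows from $\frac32(1-1/e)<1<2e^{-2/3}$. ∎

*Proof of Theorem 3.3.* Since $\kappa=0$, all $a_\beta$ vanish. Fix $\beta\neq0$. Let $Q_j$ be the probability that $W$ retains $H_{\beta-\mathbf 1_j}(\mu)\alpha_j$, so that

$$\mathbb E_W\mathcal E(W;F_\beta)=\sum_j(1-Q_j)\|b_{\beta j}\|^2.$$

Apply Proposition 4.1 with $A=\operatorname{supp}(\beta-\mathbf 1_j)$. We have $t_j\prod_{i\in A}(1-t_i)\ge p_j$ and $\sum_{i\in A}t_i\le\lambda_j:=\sum_i\beta_it_i-t_j$. Thus $Q_j\ge p_j(1-L(\lambda_j))_+$. Lemma E.1, applied to the trials of $\beta$, yields

$$\sum_j\frac{e\,\beta_jp_j}{1+(e-1)Q_j}\le1.$$

By the Cauchy–Schwarz inequality,

$$\Big\|\sum_j\sqrt{\beta_jp_j}\,b_{\beta j}\Big\|^2\le\sum_j\frac{1+(e-1)Q_j}e\,\|b_{\beta j}\|^2.$$

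Substitution in (C.1) gives $\mathcal E(V;F_\beta)\ge(1-1/e)\,\mathbb E_W\mathcal E(W;F_\beta)$. Sum over $\beta$ using (C.2). ∎

## Appendix F. Proof of the bounds for a nonzero mean

*Proof of Theorem 3.4.* By Theorem 3.2, we may assume $\kappa>0$. Write $\bar s=\kappa\nu$ and $g=G(m)\nu$.

*Step 1: controlling $g$.* Obtain $\theta'=(m,z')$ from $\theta$ by independently redrawing the coordinate $\nu^Tz$. Put $\zeta=\nu^T(z-z')/\sqrt2$ and $\tilde\theta=(\theta+\theta')/2$. Then $\zeta$ is standard normal and independent of $\tilde\theta$, and

$$\big(F(\theta)-F(\theta')\big)/\sqrt2=\zeta g.$$

Both $\Pi_V\theta$ and $\Pi_V\theta'$ are measurable with respect to $\mathcal G=\sigma(\Pi_V\tilde\theta,\zeta)$. Lemma A.1(b) gives $\Delta^{\mathcal K}(\zeta g\mid\mathcal G)\le2\mathcal K(V)$.

For the forward error, let $\varrho=F-\mathbb E[F\mid\Pi_V\theta]$. The points $\theta,\theta'$ are independent and identically distributed given their shared coordinates, so $\mathbb E\langle\varrho(\theta),\varrho(\theta')\rangle\ge0$. Hence

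$$\Delta^{\mathcal E}(\zeta g\mid\mathcal G)\le\tfrac12\mathbb E\|\varrho(\theta)-\varrho(\theta')\|^2\le\mathcal E(V).$$

The source part of $\tilde\theta$ is independent of $m$ and has covariance at least $I/2$. Therefore

$$\operatorname{Cov}(m\mid\Pi_V\tilde\theta)\succeq\Sigma_0:=\operatorname{Cov}\big(m\mid\Pi_V(m,z/\sqrt2)\big).$$

The matrix $\Sigma_0$ has eigenvalue $t_i/(2-t_i)$ on $\varphi_i$ and eigenvalue one on the complement of these vectors. Conditioning on $\zeta$ and using Lemma A.1(a) on the medium space, we obtain

$$\Delta^{\mathcal E}_{\Sigma_0}(g)\le\mathcal E(V),\qquad\mathbb E_\zeta\,\Delta^{\mathcal K}_{\Sigma_0}(\zeta g)\le2\mathcal K(V).\tag{F.1}$$

*Step 2: the posterior bound.* The matrix $\Sigma_V=\operatorname{Cov}(m\mid\Pi_V\theta)$ has eigenvalues $t_i$ and one on the same spaces, so $\Sigma_V/2\preceq\Sigma_0$. Put $J(a)=\mathcal K(V;ag)=\Delta^{\mathcal K}_{\Sigma_V}(ag)$. Lemma A.1(a) and (F.1) give $\mathbb EJ(\zeta)\le4\mathcal K(V)$.

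By Lemma A.1(c), $J(\zeta)\ge J(a)\,\zeta^2/(\zeta^2+a^2)$. By Cauchy–Schwarz, $\mathbb E[\zeta^2/(\zeta^2+a^2)]\ge1/(3+a^2)$. Thus $J(a)\le4(3+a^2)\mathcal K(V)$.

Now $F\circ R=(2\sqrt2\,\kappa g-\sqrt2F)/\sqrt2$. Parts (b) and (c) of Lemma A.1 give

$$\mathcal K(V;F\circ R)\le J(2\sqrt2\,\kappa)+2\mathcal K(V)\le(14+32\kappa^2)\mathcal K(V).$$

Theorem 3.2 yields the stated bound.

*Step 3: reducing the forward bound to one multi-index.* The quadratic form $\Delta^{\mathcal E}_{\Sigma_0}$ is diagonal in a Hermite basis adapted to the $\varphi_i$. So (F.1) implies

$$\sum_\beta\omega_\beta\|a_\beta\|^2\le\kappa^2\mathcal E(V),\qquad\omega_\beta=1-\prod_i\Big(1-\frac{t_i}{2-t_i}\Big)^{\beta_i}.\tag{F.2}$$

Let $\tilde F_\beta$ minimize (C.1) over the $b_{\beta j}$, with $a_\beta$ fixed. If $P_1<1$, its coefficients are

$$\tilde b_{\beta j}=\frac{\sqrt{\beta_jp_jP_0}}{1-P_1}\,a_\beta.$$

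If $P_1=1$, take $\tilde b_{\beta j}=0$. By Pythagoras, $\mathcal E(V;F_\beta-\tilde F_\beta)\le\mathcal E(V;F_\beta)$. This difference is odd under $R$, so Theorem 3.2 gives

$$\mathcal E(V^\flat;F_\beta-\tilde F_\beta)\le2\mathcal E(V;F_\beta).$$

Step 4 shows that

$$\mathcal E(V^\flat;\tilde F_\beta)\le3\omega_\beta\|a_\beta\|^2.\tag{F.3}$$

Minkowski's inequality, (C.2), and (F.2) then give

$$\sqrt{\mathcal E(V^\flat)}\le\Big(\mathcal E_0+2\sum_\beta\mathcal E(V;F_\beta)\Big)^{1/2}+\Big(3\sum_\beta\omega_\beta\|a_\beta\|^2\Big)^{1/2}\le(\sqrt2+\sqrt3\,\kappa)\sqrt{\mathcal E(V)}.$$

*Step 4: proof of (F.3).* By homogeneity take $\|a_\beta\|=1$, and write $\omega=\omega_\beta$. If $P_1=1$, then $\omega=1$ and the error is one. Assume $P_1<1$, and call a trial *heavy* if its success probability exceeds $1/2$.

*No heavy trial.* The probability of an odd number of successes is at most $1/2$, so $P_1\le1/2$. Also,

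$$\frac1{1-\omega}=\prod_i\Big(1+\frac{t_i}{2(1-t_i)}\Big)^{\beta_i}\ge1+\frac{P_1}{2P_0}.$$

Since $P_0\le1-P_1$, this gives

$$\omega\ge\frac{P_1}{2-P_1}.\tag{F.4}$$

The subspace $V^\flat$ retains only the term with coefficient $a_\beta$. The error is

$$\frac{P_0P_1}{(1-P_1)^2}\le\frac{P_1}{1-P_1}\le\frac{3P_1}{2-P_1}\le3\omega.$$

*One heavy trial, with index $j$.* Let $P_1'$ and $\omega'$ refer to the other trials. We have $P_1\le t_j$, so $P_0\le1-t_j\le1-P_1$. Only the term with coefficient $\tilde b_{\beta j}$ is retained. The error is

$$1+\frac{P_0(1-t_j)P_1'}{(1-P_1)^2}\le1+P_1'\le1+2\omega'\le3\omega.$$

Here we used (F.4) for the other trials, and then $1-\omega\le\frac23(1-\omega')$.

*At least two heavy trials.* Two heavy trials have no success with probability at most $1/4$, and exactly one with probability at most $1/2$. Hence $P_0\le1/4$ and $P_1\le1/2$. The error is at most $1+P_0P_1/(1-P_1)^2\le3/2$, whereas $3\omega\ge3(1-4/9)=5/3$. ∎

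## Appendix G. Verification of the benchmarks

*Proof of Proposition 5.1.* Apply (C.1) with $r=1$ and $t_1=1/2$. For $\beta=1,2,3$, the pairs $(a_\beta,b_{\beta1})$ are $(\kappa,\kappa)$, $(\kappa\gamma,1)$, and $(0,\gamma)$. The first contributes no error, and

$$\mathcal E(V)=\frac12-\frac{\kappa\gamma}{\sqrt2}+\frac34\kappa^2\gamma^2+\frac58\gamma^2=\frac{5+4\kappa^2}{2(5+6\kappa^2)}.$$

Retaining $m$ gives error $1+\kappa^2+\gamma^2$. Retaining $z$ gives $(1+\kappa^2)(1+\gamma^2)$. Both are at least $1+\kappa^2$, and $(1+\kappa^2)/\mathcal E(V)$ is the stated ratio. The posterior claim follows from Lemma A.1(c). ∎

*Proof of Proposition 5.2.* Define $V$ by taking the $\varphi_i,\psi_i$ to be coordinate vectors and $t_i=1/r$. By (C.1),

$$\mathcal E(V)=r-r(1-1/r)^{r-1}\le r(1-1/e).$$

Let $W=W_m\oplus W_s$, let $Q$ project onto $W_m^\perp$, and let $c=\operatorname{tr}Q$. Then $\dim W_s\le c+k$. Write $T=r-\mathcal E(W)$ for the explained variance and $g_j=\prod_{i\ne j}m_i$. The $g_j$ are orthonormal, so enlarging $W_m$ to the whole medium space shows that $T\le c+k$.

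For a second bound, let $\mathcal Lg=m^TQ\nabla g-\operatorname{tr}(Q\nabla^2g)$. Gaussian integration by parts gives $\mathbb E[\mathcal Lg_j\mid\Pi_{W_m}m]=0$. With $\lambda=c-Q_{jj}$, direct differentiation gives

$$\mathcal Lg_j-\lambda g_j=\sum_{i\ne j}Q_{ij}g_i+\sum_{\substack{i,l\ne j\\ i\ne l}}Q_{il}(m_l^2-1)\prod_{h\ne i,j,l}m_h.$$

The terms on the right are orthogonal. Its squared $L^2$ norm is therefore at most $2\sum_{i\ne j}\sum_lQ_{il}^2=2\lambda$. For $c\ge2$, taking conditional expectations gives

$$\big\|\mathbb E[g_j\mid\Pi_{W_m}m]\big\|_{L^2}^2\le\frac2\lambda\le\frac2{c-1}.$$

Enlarging $W_s$ to the whole source space now shows that $T\le2r/(c-1)$.

Use the first bound if $c\le1+\sqrt{2r}$ and the second otherwise. In both cases $T\le k+1+\sqrt{2r}$, which proves the claim. ∎

*Proof of Proposition 5.3.* Both $\mathbb E[F\mid m]$ and $\mathbb E[F\mid s]$ vanish, and $\mathbb EF^2=1+\delta^2$. Write $s=\delta\sigma+z$, with an independent uniform sign $\sigma$ and a standard normal $z$. Let $u=s+\sqrt\delta\,m$.

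The quotient $(|u|-\delta)/\sqrt\delta$ tends almost surely to $\sigma m$. For $\delta\ge1$ it is dominated by $|z|+|m|$, so it also converges in $L^2$. The quotient $F/\delta$ has the same $L^2$ limit. Hence the ridge function $\sqrt\delta\,(|u|-\delta)$ has squared error $o(\delta^2)$. ∎
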